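# ON PROJECTION PURSUIT REGRESSION WITHOUT SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

The first projection pursuit orientation minimizes a function $S$ on the unit sphere of $\mathbb R^p$. We ask whether it can be estimated when the regression function and design density are unknown and merely bounded, the density being compactly supported and bounded below around the region of fit. It can, provided $S$ lies between two quadratics about its minimum. For each $p\ge2$ and normal errors, the minimax rate is $n^{-1/4}$ if the fit is assessed on an interior region, and $(n\log n)^{-1/4}$ if it is assessed over the whole of a design on a ball. If $S$ has Hölder smoothness $\beta>2$, the exponent $1/4$ becomes $(\beta-1)/(2\beta)$. We also show that the boundedness conditions alone give $S$ integrable derivatives of order $p-1$.

*AMS subject classifications.* Primary 62G05; secondary 62G20, 44A12.

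*Key words and phrases.* Minimax rate, misspecified single-index model, orientation, projection pursuit, Radon transform.

## 1. Introduction

Projection pursuit regression summarizes a surface by a direction and a curve. The direction is usually found by smoothing the data along each candidate and comparing the fits, and so its theory has borrowed the assumptions of curve estimation. Hall [6] requires at least three derivatives of both the regression function $G$ and the design density $f$ for his expansion of the orientation estimate. He also requires a nondegenerate minimum of the orientation function $S$, which records the error of the fit in each direction. A condition of the second kind is plainly relevant to locating a minimum. The first kind also looks indispensable, since boundedness alone does not permit uniformly consistent estimation of the curves, or of $S$ in any given direction.

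We ask what happens if the condition on $S$ is kept and all smoothness of $f$ and $G$ is discarded. We assume that $f$ and $G$ are bounded, that $f$ has compact support and is bounded below around the region of fit, and that $S$ exceeds its minimum by an amount comparable to squared distance. We do not assume that $G$ is a ridge function.

The orientation turns out to be estimable at a rate that does not depend on dimension. For Hall's criterion, which measures error on an interior region, the minimax rate under normal errors is $n^{-1/4}$. For the untrimmed criterion on a ball it is slightly faster, $(n\log n)^{-1/4}$. Smoothness of $S$ alone moves both rates as close to $n^{-1/2}$ as desired. See Theorems 4.2 and 4.3.

The reason is that a bounded function cannot have rough projections in many directions at once. Averages of $S$ over very small caps can therefore be estimated accurately. The same fact shows that $S$ always has $p-1$ integrable derivatives. In particular, for $p\ge3$ the second-order expansion of $S$ that Hall obtains from two derivatives of $f$ and $G$ holds without any, outside a set of directions of two-dimensional Hausdorff measure zero. To our knowledge the rates and this regularity theorem are new.

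Section 2 gives the model and the estimators. Section 3 treats the orientation function, Section 4 states the rates, and Section 5 contains the proofs. We consider only the first projective approximation, with $p$ fixed, and do not address computation or adaptation to the smoothness of $S$.

Projection pursuit regression is due to Friedman and Stuetzle [5]; see also Huber [9] and Donoho and Johnstone [4]. The closest earlier results concern the same misspecified target under smoothness. Hall [6] describes a two-stage method for root-$n$ orientation with a little more than $5/2$ derivatives. Ichimura and Lee [10] obtain the limit law of semiparametric least squares. Andresen [1] analyses a sieve estimator, using a Lipschitz design density and, to remove bias under misspecification, more than $14/3$ Sobolev derivatives of the ridge function. For correctly specified models, see [7] for smooth links and [2] for monotone ones. Ritov and Bickel [17] showed that regular functionals may admit no uniform rate in the absence of smoothness. The smoothing effect of projection in most directions is classical, as are bounds for exceptional directions; see [14]. We use it in the exact form due to Logan and Shepp [11] and Petrushev [15].

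Throughout, $d=p-1\ge1$, $\mathscr B$ is the closed unit ball, and $\mu$ is the uniform distribution on $\mathscr B$. The unit sphere is $\Omega$, with uniform probability measure $d\theta$. We write $\Omega(\theta,t)=\{\theta'\in\Omega:\|\theta'-\theta\|\le t\}$ for a cap, and $\operatorname{ave}_\Gamma$ for the average over a cap $\Gamma$. Put $\rho(\theta,\theta')=\min\|\theta\pm\theta'\|$. The $L^q$ norm of a random variable is $\|\cdot\|_q$. Positive constants $c,C$ may depend on the fixed parameters of a statement and on the error law, but not on $f$, $G$ or $n$.

## 2. Projective approximation for bounded functions

We observe $Y_k=G(x_k)+\varepsilon_k$ for $1\le k\le n$. The $x_k$ are independent copies of $X$, which has density $f$ with respect to $\mu$. The errors are independent and identically distributed, and independent of the design. They have mean zero, variance $\sigma^2>0$ and finite moments of all orders.

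Given a known region $\mathscr A$ with indicator function $I$, define

$$g_\theta(u)=E\{G(X)\mid\theta\cdot X=u\},\qquad S(\theta)=E\big[\{G(X)-g_\theta(\theta\cdot X)\}^2I(X)\big].\tag{2.1}$$

If $\theta_1$ minimizes the even function $S$, the first projective approximation is $G_1(x)=g_{\theta_1}(\theta_1\cdot x)$.

Fix $0<\delta<1$, and let $\mathscr A^\delta$ be the $\delta$-neighbourhood of $\mathscr A$. We treat two cases.

- **(T)** The trimmed case: $\mathscr A$ is a nonempty open set and $\mathscr A^\delta\subseteq\mathscr B$. Put $N=n$.
- **(U)** The untrimmed case: $\mathscr A=\mathscr B$. Put $N=n\log n$.

After rescaling, (T) includes the setting of [6]. It does not require convexity or a smooth boundary. In both cases we assume that $f$ and $G$ are measurable and that, for some $M\ge1$,

$$|G|\le M,\qquad f\le M,\qquad f\ge1/M\ \text{ on }\mathscr A^\delta\cap\mathscr B.\tag{2.2}$$

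Let $\mathscr F_2$ be the class of pairs $(f,G)$ that satisfy (2.2) and, for some $\theta_1$,

$$M^{-1}\rho(\theta,\theta_1)^2\le S(\theta)-S(\theta_1)\le M\rho(\theta,\theta_1)^2,\qquad\theta\in\Omega.\tag{2.3}$$

For $\beta>2$, let $\mathscr F_\beta$ be the subclass on which the Hölder norm $\|S\|_{C^\beta(\Omega)}$ is at most $M$.

These classes contain very rough functions. For example, in case (U) let $f$ be radial and let $G(x)$ be $\omega\cdot x$ plus any bounded radial function. Then $S(\theta)$ is a constant minus a positive multiple of $(\theta\cdot\omega)^2$.

Mere uniqueness of the minimum could not replace (2.3). Take $f=1$ in case (U), and give $G$ independent random signs on $n^3$ slabs of equal volume orthogonal to $\theta_1$. With probability tending to 1 no slab is sampled twice, so the limiting experiment contains no information about $\theta_1$.

To define the estimators, let $\nu$ be the law of $\theta\cdot x$ under $\mu$. Its density is proportional to $(1-u^2)^{d/2}$. Divide $[-1,1]$ into $m=\lceil n^{9/10}\rceil$ intervals of equal $\nu$-measure, called cells. For each $\theta$ these cut $\mathscr B$ into $m$ slabs. Put

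$$\tilde S(\theta)=n^{-1}\sum_{k=1}^nI(x_k)\operatorname*{ave}_{i,j}\,(Y_k-Y_i)(Y_k-Y_j).\tag{2.4}$$

The average is over ordered pairs for which $i,j,k$ are distinct and $x_i,x_j,x_k$ share a slab. An empty average is zero. If the terms $i=j$ were restored, (2.4) would be Hall's leave-one-out criterion for a histogram smoother. Removing them allows extremely narrow slabs. The device is related to covariate-matched estimation of variance [13].

Let $t=N^{-1/4}$ and let $\Theta$ be a maximal $t$-separated subset of $\Omega$. Our first estimator is

$$\hat\theta\in\operatorname*{arg\,min}_{\theta\in\Theta}\ \operatorname{ave}_{\Omega(\theta,t)}\tilde S.\tag{2.5}$$

For $\beta>2$ we add one Newton step. Compute $\hat\theta$ from half the sample and $\tilde S$ from the other half. For $y\in\hat\theta^\perp$ write $\theta(y)=(\hat\theta+y)/\|\hat\theta+y\|$. Let $K$ be a smooth radial kernel supported in the unit ball of $\mathbb R^d$, with integral 1 and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Now take $t=N^{-1/(2\beta)}$, and put

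$$\hat s(y)=t^{-d}\int K\{(y-z)/t\}\,\tilde S\{\theta(z)\}\,dz,\qquad \hat\theta_\beta=\theta\big(-\{\nabla^2\hat s(0)\}^{-1}\nabla\hat s(0)\big).\tag{2.6}$$

If the matrix is singular, put $\hat\theta_\beta=\hat\theta$. Neither estimator uses $M$.

## 3. Calculus for the orientation function

For $F\in L^2(\mu)$, let $R_\theta F(u)$ be the mean of $F$ over the section $\{x\in\mathscr B:\theta\cdot x=u\}$. Let $U_k$ be the orthonormal polynomials of $\nu$. Then

$$R_\theta F=\sum_{k\ge0}F_k(\theta)U_k,\qquad F_k(\theta)=\int F(x)U_k(\theta\cdot x)\,\mu(dx).$$

Let $\mathscr V_k$ be the space of polynomials of degree $k$ that are orthogonal in $L^2(\mu)$ to those of lower degree. Let $\mathscr P_k$ be the space of restrictions to $\Omega$ of polynomials with degree at most $k$ and the parity of $k$. Both have dimension $d_k=\binom{k+d}{d}$. We use the following theorem [11, 15]:

*The function $U_k(\theta\cdot x)$ belongs to $\mathscr V_k$, and $F\mapsto d_k^{1/2}F_k$ is an isometry of $\mathscr V_k$ onto $\mathscr P_k\subset L^2(\Omega)$.*

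Write $E_k$ for the squared norm of the projection of $F$ on $\mathscr V_k$. The theorem, together with Bernstein's inequality on great circles, gives

$$|F_k|^2\le E_k,\qquad\|\nabla F_k\|^2\le k^2E_k,\qquad\int|F_k|^2d\theta=E_k/d_k.\tag{3.1}$$

Hence, for $k\ge1$ and any cap $\Gamma$ of radius $t\le1$,

$$\operatorname{ave}_\Gamma|F_k|^2\le CE_k\min\{1,(kt)^{-1}\}.\tag{3.2}$$

The inverse of the isometry is its adjoint. Thus for $Q\in\mathscr P_k$,

$$F(x)=d_k\int Q(\theta)U_k(\theta\cdot x)\,d\theta\quad\text{satisfies}\quad R_\theta F=Q(\theta)U_k,\quad\int F^2d\mu=d_k\int Q^2d\theta.\tag{3.3}$$

We may also regard $u$ as one coordinate on the unit sphere $\Sigma$ of $\mathbb R^{p+2}$, since that coordinate has law $\nu$. Then $U_k$ is a spherical harmonic, with eigenvalue $k(k+p)$ for the positive Laplacian $\Delta$ of $\Sigma$.

Apply these facts to the vector $F=(fG,f,fGI,fI)$, and write $\alpha_\theta=R_\theta F=(a,b,a',b')$. Then $g_\theta=a/b$. If $u$ is within $\delta/2$ of $\theta\cdot\mathscr A$, condition (2.2) gives $b(u)\ge c_0\equiv(\delta/2)^d/M$. If $u\notin\theta\cdot\mathscr A$, then $a'(u)=b'(u)=0$. Therefore

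$$S(\theta)=s_0+\int\Phi(\alpha_\theta)\,d\nu,\qquad s_0=E\{G(X)^2I(X)\}.\tag{3.4}$$

Here $\Phi$ is $b'a^2/b^2-2a'a/b$ multiplied by a fixed smooth cutoff. The cutoff has compact support in $\{b>0\}$, and equals 1 where $b\ge c_0$ and all four coordinates are at most $M^2$ in absolute value.

**THEOREM 3.1.** *Assume (2.2), in either case (T) or (U). Then $S$ is continuous, and its norm in the Sobolev space $W^{p-1,1}(\Omega)$ is at most $C$. For each integer $1\le r\le p-1$, and each $\theta_0$ outside a set of $r$-dimensional Hausdorff measure zero, $S(\theta)$ differs from a polynomial of degree at most $r$ in local coordinates by $o(\|\theta-\theta_0\|^r)$ as $\theta\to\theta_0$.*

The order $p-1$ cannot be raised in general. In case (U) take $f=1$ and $G(x)=\gamma(\omega\cdot x)$, where $\gamma=\sum\gamma_kU_k$. Then $S(\omega)=0$, while by (3.2) the average of $S$ over $\Omega(\omega,t)$ is at least $\frac12\sum_{k\ge C/t}\gamma_k^2$. If $\gamma$ is bounded but has no positive Sobolev smoothness, it follows that $S$ is not Hölder continuous. It then lies in no $W^{s,1}$ with $s>p-1$.

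The minimizer may be an exceptional direction, as it is in this example, so (2.3) is a real restriction. In the untrimmed case it forces a small amount of regularity on the best ridge function.

**THEOREM 3.2.** *In case (U), let $(f,G)\in\mathscr F_2$. For each $L\ge2$ there is a function $\gamma$, bounded by $M$ and with Lipschitz constant at most $CL$, such that*

$$E\{G_1(X)-\gamma(\theta_1\cdot X)\}^2\le C/\log L.$$

The order $1/\log L$ is attained by the example at the end of Section 5.

## 4. Properties of orientation estimators

We first compare $\tilde S$ with $S$. As in Theorem 4.1 of [6], a random term free of $\theta$ may be discarded. Here, however, the error is averaged over a cap.

**THEOREM 4.1.** *Let $(f,G)\in\mathscr F_2$, in case (T) or (U), and fix $q\ge2$ and $\kappa>0$. There is a random variable $T_n$ such that, for large $n$ and every cap $\Gamma$ with radius between $n^{-3/10}$ and 1,*

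$$\big\|\operatorname{ave}_\Gamma|\tilde S-S-T_n|\big\|_q\le Cn^{-1/2}.\tag{4.1}$$

*If $\rho(\theta,\theta_1)\le n^{-\kappa}$ throughout $\Gamma$, the right side may be replaced by $CN^{-1/2}$.*

Recall that $N=n$ in case (T) and $N=n\log n$ in case (U). The next two theorems are our main results.

**THEOREM 4.2.** *In either case, the estimator (2.5) satisfies*

$$\sup_{\mathscr F_2}E\,\rho(\hat\theta,\theta_1)^2\le CN^{-1/2}.$$

*For $\beta>2$, the estimator (2.6) satisfies $\rho(\hat\theta_\beta,\theta_1)=O_p(N^{-(\beta-1)/(2\beta)})$ uniformly over $\mathscr F_\beta$.*

**THEOREM 4.3.** *In either case, let $\beta\ge2$, let the errors be normal, and let $M$ be sufficiently large. There is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\check\theta}\ \sup_{\mathscr F_\beta}P\big\{\rho(\check\theta,\theta_1)\ge cN^{-(\beta-1)/(2\beta)}\big\}>0,$$

*the infimum being over all estimators. In case (U) this remains true with $f\equiv1$.*

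In each case the two models used for the lower bound share a design density, so knowledge of $f$ would not improve the worst-case rate. In case (T) that density is rough. We have not determined the trimmed rate when $f$ is smooth and only $G$ is rough.

The difference between the two rates has the following explanation. Without trimming, a rapid oscillation of $g_{\theta_1}$ creates a narrow well in $S$. For (2.3) to hold, the well must be levelled by contributions from every larger angular scale. There are about $\log n$ such scales, and they share a bounded total variance. The oscillation therefore has squared norm $O(1/\log n)$, which reduces the noise in local comparisons of $S$. With trimming, an oscillation outside $\mathscr A$ can leave $S$ unchanged near its minimum and still make it sensitive to small changes in $G$.

## 5. Proofs for Sections 3 and 4

**PROOF OF THEOREM 3.1.** Take $F=(fG,f,fGI,fI)$, so that $E_0\ge1$ and $\sum E_k\le C$. Let $\chi$ be smooth, with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. For $j\ge0$ put

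$$\alpha_j(\theta,u)=\sum_k\chi(2^{-j}k)F_k(\theta)U_k(u),\qquad e_j=2^{-j}\sum_{k\le2^{j+2}}(1+k)E_k.$$

Then $\sum e_j\le C$ and $e_j\ge2^{-j}$. Smooth spectral cutoffs are uniformly bounded on $L^\infty(\Sigma)$ ([3], Section 2.6), so $|\alpha_j|\le C$. By (3.1), $\alpha_j(\theta,\cdot)\to\alpha_\theta$ in $L^2(\nu)$, uniformly in $\theta$. Thus $S$ is a smooth function, with each derivative bounded by a constant, plus the uniformly convergent series

$$\sum_{j\ge0}D_j,\qquad D_j(\theta)=\int\{\Phi(\alpha_{j+1})-\Phi(\alpha_j)\}\,d\nu.$$

Write $\Phi(\alpha_{j+1})-\Phi(\alpha_j)=(\alpha_{j+1}-\alpha_j)\cdot\Psi_j$, where $\Psi_j$ is the mean of $\nabla\Phi$ on the segment joining $\alpha_j$ and $\alpha_{j+1}$. Put $\zeta_j=\Delta^{-p}(\alpha_{j+1}-\alpha_j)$, which involves only degrees $2^j<k<2^{j+2}$.

We use Sobolev norms on $\Omega\times\Sigma$. Moser's inequality ([19], Chapter 13, Section 3) states that $\|\Psi(v)\|_{H^s}\le C(1+\|v\|_{H^s})$ for smooth $\Psi$ and uniformly bounded $v$. Since $F_k$ has degree at most $k$, (3.1) shows that $\|F_kU_k\|_{H^s}^2\le C(1+k)^{2s-d}E_k$. These terms are orthogonal for different $k$. Hence, for integers $s\ge p$ and $i\ge0$,

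$$\|\Psi_j\|_{H^s}\le C2^{j(s-d/2)}e_j^{1/2},\qquad\|\zeta_j\|_{H^i}\le C2^{j(i-2p-d/2)}e_j^{1/2}.$$

Now $D_j=\int\zeta_j\cdot\Delta^p\Psi_j\,d\nu$. By the product rule and the Cauchy–Schwarz inequality, for each $l\ge0$,

$$\|D_j\|_{W^{l,1}}\le C\sum_{i\le l}\|\zeta_j\|_{H^i}\|\Psi_j\|_{H^{2p+l-i}}\le C2^{j(l-d)}e_j.\tag{5.1}$$

Taking $l=d$ and summing proves the first assertion.

Let $m_j$ be the measure with density $\sum_{l\le2p}2^{j(d-l)}|\nabla^lD_j|$. Its mass is at most $Ce_j$, by (5.1). In dimension $d$ the space $W^{d,1}$ embeds in $L^\infty$. Rescaling this embedding gives

$$|\nabla^iD_j(\theta)|\le C2^{ij}m_j\{\Omega(\theta,2^{-j})\},\qquad i\le p.\tag{5.2}$$

For $\theta_0\in\Omega$, define

$$c_j=2^{jr}m_j\{\Omega(\theta_0,2^{1-j})\},\qquad c'_J=2^{Jr}\sum_{j\ge J}m_j\{\Omega(\theta_0,2^{1-J})\}.$$

The function $\sum c_j$ is integrable against any measure that gives mass $O(t^r)$ to caps of radius $t$. By Frostman's lemma ([12], Theorem 8.8), it is finite outside an $\mathscr H^r$-null set. By the density bound in [12], Theorem 6.9, the set where $\limsup c'_J>\eta$ has $\mathscr H^r$-measure at most $C\eta^{-1}\sum_{j\ge J_0}e_j$ for every $J_0$. So $c'_J\to0$ outside another null set.

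Fix $\theta_0$ outside both sets, and let $P_j$ be the Taylor polynomial of $D_j$ of degree $r$ at $\theta_0$. By (5.2) its coefficients of order $i$ are at most $C2^{j(i-r)}c_j$, so $\sum P_j$ converges. Suppose $2^{-J-1}<\|\theta-\theta_0\|\le2^{-J}$. Use Taylor's theorem for $j<J$, and bound $D_j$ and $P_j$ separately for $j\ge J$. This gives

$$\sum_j|D_j(\theta)-P_j(\theta)|\le C2^{-Jr}\Big(\sum_{j<J}2^{j-J}c_j+c'_J+\sum_{j\ge J}c_j\Big)=o(2^{-Jr}).\qquad\square$$

**PROOF OF THEOREM 3.2.** Keep the same $F$. Let $P_t$ be the Poisson operator on $\Sigma$, for which $P_tU_k=e^{-tk}U_k$. Its kernel is positive and symmetric. Hence there is an exchangeable pair $(Z_t,Z'_t)$ with marginals $\nu$ such that $E\{v(Z_t)\mid Z'_t\}=P_tv(Z'_t)$. Put

$$T(\theta)=s_0+\int\Phi(P_t\alpha_\theta)\,d\nu,\qquad e(t)=\sum_{k\ge1}E_k\min\{kt,(kt)^{-1}\}.$$

Expand $\Phi\{\alpha_\theta(Z_t)\}$ about $P_t\alpha_\theta(Z'_t)$. The linear term has mean zero, so

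$$|S(\theta)-T(\theta)|\le C\sum_k(1-e^{-2tk})|F_k(\theta)|^2.$$

For $t\le1$, (3.2) then gives

$$\operatorname{ave}_{\Omega(\theta_1,t)}|S-T|\le Ce(t).\tag{5.3}$$

For $v=\sum v_kU_k$, define

$$\mathscr E(v)=\sum k|v_k|^2=\lim_{s\to0}(2s)^{-1}E|v(Z_s)-v(Z'_s)|^2.$$

The second form shows that $\mathscr E\{\nabla\Phi(v)\}\le C\mathscr E(v)$. A unit tangential derivative of $T$ is

$$\partial T=\int\nabla\Phi(P_t\alpha_\theta)\cdot\sum_{k\ge1}e^{-tk}(\partial F_k)U_k\,d\nu.$$

Apply the Cauchy–Schwarz inequality to the coefficients, with weights $k$ and $1/k$, and use (3.1). We obtain

$$|\partial T|\le C\sum_kke^{-2tk}E_k\le Ce(t)/t.\tag{5.4}$$

Together, (5.3), (5.4) and the upper bound in (2.3) give

$$T(\theta_1)-S(\theta_1)\le Ce(t)+Mt^2.$$

Let $\tau=L^{-1/(2p+6)}$. Since $\int_0^\infty e(t)\,dt/t\le2\sum E_k\le C$, some $t\in[\tau^2,\tau]$ has $e(t)\le C/\log L$. For this $t$, $T(\theta_1)-S(\theta_1)\le C/\log L$.

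In case (U), $\Phi=-a^2/b$ at all the values concerned. At $\theta=\theta_1$ put $\gamma_0=P_ta/P_tb$ and $\gamma=P_t\gamma_0$. Expanding the square, and then applying Jensen's inequality given $Z_t$, we have

$$T(\theta_1)-S(\theta_1)=E\big[b(Z_t)\{g_{\theta_1}(Z_t)-\gamma_0(Z'_t)\}^2\big]\ge\int(g_{\theta_1}-\gamma)^2b\,d\nu.$$

The last integral is the error in the theorem, and $|\gamma|\le M$. Finally, $\sup|U_k|\le Ck^{p/2}$ for $k\ge1$, so Markov's polynomial inequality gives

$$|\gamma'|\le C\sum k^{2+p/2}e^{-tk}\le Ct^{-(p+3)}\le CL.\qquad\square$$

For Theorem 4.1 we need a bound for the bias caused by grouping. Write $\bar v$ for the function obtained by replacing $v$ by its $\nu$-average on each cell.

**LEMMA 5.1.** *If $|F|\le1$ and $\Gamma$ is a cap of radius $t\le1$, then*

$$\operatorname{ave}_\Gamma\int\big(R_\theta F-\overline{R_\theta F}\big)^2d\nu\le C\{(mt)^{-1}+t^{p+1}\}.$$

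**PROOF.** We may assume $m$ large. The two end cells contribute $O(1/m)$. By symmetry it suffices to treat the other cells that meet $[0,1]$. Put $u=\cos\phi$, so that $\nu$ has density proportional to $\sin^p\phi$. On each of these cells that density varies by a bounded factor.

For $s$ an integer power of 2, group together the cells whose largest value of $\phi$ lies in $(s/2,s]$. Their lengths in $\phi$ are at most $h=C/(ms^p)$. The groups with $s\le t$ contribute $O(t^{p+1})$ in total.

Consider a group with $s>t$. We have $\int(\partial v/\partial\phi)^2d\nu=\sum k(k+p)v_k^2$. Apply Poincaré's inequality on each cell to the part of $v$ with degrees $k\le1/h$, and the trivial $L^2$ bound to the rest. The result is

$$\int_{\text{group}}(v-\bar v)^2d\nu\le Ch\sum_kkv_k^2.\tag{5.5}$$

Let $\theta_0$ be the centre of $\Gamma$. If $s<1$, then for every $\theta\in\Gamma$ the slabs of this group lie in $\{x\in\mathscr B:\theta_0\cdot x\ge\cos3s\}$. Indeed, a segment of the ball is the convex hull of its spherical boundary. This set has $\mu$-measure $O(s^{p+1})$. If $s\ge1$, use all of $\mathscr B$ instead.

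We may set $F$ to zero outside that set without changing the group's contribution. By (5.5) and (3.2), the contribution has average at most $Cht^{-1}s^{p+1}\le Cs/(mt)$. Summing over $s$ completes the proof. $\square$

**PROOF OF THEOREM 4.1.** Let $\bar g_\theta(\theta\cdot X)$ now denote the conditional mean of $Y$ given the slab containing $X$. Let $\bar S(\theta)$ be (2.1) with $\bar g_\theta$ in place of $g_\theta$.

For large $n$ every cell is shorter than $\delta/2$. On each cell, therefore, either $b\ge c_0$ throughout or $a'=b'=0$ throughout. It follows that $\bar S=s_0+\int\Phi(\bar\alpha_\theta)\,d\nu$. Expanding $\Phi$ about $\bar\alpha_\theta$, we find

$$|S-\bar S|\le C\int|\alpha_\theta-\bar\alpha_\theta|^2d\nu.$$

Cover $\Gamma$ by caps of radius $n^{-3/10}$ whose total measure is at most $C$ times that of $\Gamma$. Lemma 5.1 gives

$$\operatorname{ave}_\Gamma|S-\bar S|\le Cn^{-3/5}.\tag{5.6}$$

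Fix $\theta$. Put $I_k=I(x_k)$ and $\xi_k=Y_k-\bar g_\theta(\theta\cdot x_k)$. Let $r_l$ be the conditional mean of $I_k\xi_k$ given that $x_k$ lies in slab $l$. For such $x_k$ define

$$\psi_\theta(x_k,Y_k)=I_k\xi_k^2-2r_l\xi_k.$$

This variable has bounded moments of all orders, and mean $\bar S(\theta)+\sigma^2P(X\in\mathscr A)$.

If slab $l$ contains $n_l\ge3$ observations, its contribution to $n\tilde S(\theta)$ is the sum of their values of $\psi_\theta$, plus

$$W_l=-\frac2{n_l-1}\sum_{k\ne i}(I_k\xi_k-r_l)\xi_i+\frac1{(n_l-1)(n_l-2)}\sum_{k,i,j\ \text{distinct}}I_k\xi_i\xi_j.$$

Given the slab labels of all observations, the $W_l$ are independent and have mean zero.

For martingale differences $Z_i$, Burkholder's inequality implies $\|\sum Z_i\|_q\le C(\sum\|Z_i\|_q^2)^{1/2}$. Two applications show that $\|\sum_{i\ne j}A_iB_j\|_q\le Cn_l$ for $n_l$ independent centred pairs $(A_i,B_i)$ with bounded moments. Use this for the first sum in $W_l$, and for each fixed $k$ in the second. Conditionally, then, $\|W_l\|_q\le C$, and so $\|\sum_lW_l\|_q\le Cm^{1/2}$.

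Slabs that miss $\mathscr A$ contribute nothing to $\tilde S$ or $\psi_\theta$. Every other slab has probability at least $c_0/m$. The chance that one of those contains fewer than three observations is $O\{m\exp(-cn^{1/10})\}$, and by the Cauchy–Schwarz inequality this event is negligible. Writing $P_n$ for the sample mean, we conclude that

$$\sup_\theta\|\tilde S(\theta)-P_n\psi_\theta\|_q\le Cn^{-11/20}.\tag{5.7}$$

In case (T) put $T_n=\sigma^2P(X\in\mathscr A)$. In case (U) put $T_n=\sigma^2+(P_n-E)\psi_*$, where $\psi_*=\{Y-G_1(X)\}^2$. Then (4.1) follows from (5.6), (5.7) and Minkowski's inequality.

It remains to prove the improvement in case (U). Choose the sign of $\theta_1$ so that $\|\theta-\theta_1\|\le n^{-\kappa}$. We may assume $\kappa\le1/(p+1)$, so that all cells have length $O(m^{-2/(p+1)})=O(n^{-\kappa})$. Take $\gamma$ from Theorem 3.2 with $L=n^{\kappa/2}$. Then

$$\sup_x|\bar\gamma(\theta\cdot x)-\gamma(\theta_1\cdot x)|\le Cn^{-\kappa/2}.$$

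Since there is no trimming, Pythagoras' theorem gives $\bar S(\theta)\ge S(\theta)\ge S(\theta_1)$. It also gives

$$\begin{aligned}\|\bar g_\theta(\theta\cdot X)-\bar\gamma(\theta\cdot X)\|_2^2&=\|G(X)-\bar\gamma(\theta\cdot X)\|_2^2-\bar S(\theta)\\&\le\|G(X)-\gamma(\theta_1\cdot X)\|_2^2-S(\theta_1)+Cn^{-\kappa/2}\\&=\|G_1(X)-\gamma(\theta_1\cdot X)\|_2^2+Cn^{-\kappa/2}.\end{aligned}$$

Hence $\|\bar g_\theta(\theta\cdot X)-G_1(X)\|_2^2\le C/\log n$. Here $r_l=0$ and $\psi_\theta=\xi^2$, so $\|\psi_\theta-\psi_*\|_2^2\le C/\log n$. We may take $q\ge4$, and Rosenthal's inequality yields

$$\|(P_n-E)(\psi_\theta-\psi_*)\|_q\le C\{(n\log n)^{-1/2}+n^{-3/4}\}.$$

Combine this with (5.6) and (5.7). $\square$

**PROOF OF THEOREM 4.2.** Let $t=N^{-1/4}$, and choose $\theta^\circ\in\Theta$ within $t$ of $\theta_1$. Suppose $\theta\in\Theta$ has $\rho=\rho(\theta,\theta_1)\ge At$, where $A$ is a large constant. By (2.3),

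$$\operatorname{ave}_{\Omega(\theta,t)}S-\operatorname{ave}_{\Omega(\theta^\circ,t)}S\ge(\rho-t)^2/M-4Mt^2\ge\rho^2/(2M).$$

Apply Theorem 4.1 to both caps, with $\kappa=1/9$. The term $T_n$ cancels. Markov's inequality bounds $P(\hat\theta=\theta)$ by $C(t/\rho)^{2q}$ if $\rho\le n^{-1/8}$, and by $Cn^{-q/4}$ otherwise.

For $s\ge t$, at most $C(s/t)^d$ points of $\Theta$ have $\rho\le s$. With $q=p+2$, summing over dyadic shells gives

$$E\rho(\hat\theta,\theta_1)^2\le Ct^2+Ct^{-d}n^{-q/4}\le Ct^2.$$

Now let $\beta>2$ and $t=N^{-1/(2\beta)}$. Condition on the first half of the sample. With probability tending uniformly to 1, $\rho(\hat\theta,\theta_1)\le t$. On that event $\pm\theta_1=\theta(y_1)$, where $\|y_1\|=O_p(N^{-1/4})$. Put $s(y)=S\{\theta(y)\}$.

Derivatives of $K$ integrate to zero, so $T_n$ does not affect derivatives of $\hat s$. Theorem 4.1 and the moment conditions on $K$ give

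$$\nabla^i\hat s(0)-\nabla^is(0)=O_p(t^{-i}N^{-1/2}+t^{\beta-i})=O_p(t^{\beta-i}),\qquad i=1,2.$$

By (2.3), $\nabla s(y_1)=0$ and the eigenvalues of $\nabla^2s(y_1)$ are at least $c$. Hence $\{\nabla^2\hat s(0)\}^{-1}=O_p(1)$, and

$$\nabla\hat s(0)+\nabla^2\hat s(0)y_1=O_p\big(t^{\beta-1}+t^{\beta-2}\|y_1\|+\|y_1\|^{\min(\beta-1,2)}\big).$$

The right side is $O_p(t^{\beta-1})$, because $N^{-1/4}\le t$ and $N^{-1/2}\le t^{\beta-1}$. Multiplication by the inverse matrix completes the proof. $\square$

**PROOF OF THEOREM 4.3.** We shall construct pairs $(f,G)$ and $(f,G^\dagger)$ in $\mathscr F_\beta$ with $E\{G(X)-G^\dagger(X)\}^2\le C/n$, whose orientations are at least $cN^{-(\beta-1)/(2\beta)}$ apart. The Kullback–Leibler divergence between the two samples is then bounded. The two-point inequality ([20], Theorem 2.2) bounds the larger error probability of every test away from zero, and the theorem follows.

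We use an elementary stability property. Suppose $S_*$ is smooth and even, and $S_*-S_*(\omega)\ge c\rho(\cdot,\omega)^2$. Let $S$ be even and, up to an additive constant, sufficiently close to $S_*$ in $C^2$. Its Hessian is then uniformly positive definite on fixed caps about $\pm\omega$, and its values outside those caps are bounded away from its minimum. Thus $S$ satisfies (2.3) with a fixed constant, and its minimizer $\theta_1$ is close to $\omega$. Since $\nabla S(\theta_1)=0$,

$$\rho(\theta_1,\omega)\ge c\|\nabla S(\omega)\|.\tag{5.8}$$

*Case (T).* Write $\mathscr R_\theta F(u)$ for the integral of $F$ over $\{x\in\mathscr B:\theta\cdot x=u\}$, and put $w=\mathscr R_\theta1$.

Fix $\omega_0\in\Omega$. On a line orthogonal to $\omega_0$ choose points $z_1,z_2,z_3$. For small $r$ we may arrange that the balls of radius $r$ about them are disjoint, the first lying in $\mathscr A$ and the other two in $\mathscr B\setminus\mathscr A$. Put $u_0=\omega_0\cdot z_1$.

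Every smooth even function supported in $(-r,r)$ is the Radon transform of a smooth radial function supported in the ball of radius $r$ ([8], Chapter 1). Hence there is such a function $H$ with integral 1 over every hyperplane within $r/2$ of the origin. Let $\gamma$ be smooth, zero for $|u-u_0|\le r/2$, and nonconstant for $|u-u_0|<r$. Put

$$G(x)=\gamma(\omega_0\cdot x)+\kappa\{H(x-z_1)-H(x-z_2)\}.$$

Whenever $f=1$ on $\mathscr A$, the orientation function is

$$\int_{\mathscr A}\{G(x)-g_\theta(\theta\cdot x)\}^2\mu(dx).\tag{5.9}$$

Let $S_*$ be this function for $f\equiv1$. It is smooth, since $g_\theta(u)$ is smooth for $|u|\le1-\delta$.

If $\kappa=0$, then $S_*(\omega_0)=0$ and $S_*\ge c\rho(\cdot,\omega_0)^2$. To see this, take a ball in $\mathscr A$ on which $|\gamma'(\omega_0\cdot x)|\ge c$. On its chords parallel to the projection of $\omega_0$ onto $\theta^\perp$, the function $g_\theta(\theta\cdot x)$ is constant, while $G$ has slope at least $c\rho(\theta,\omega_0)$ in absolute value. By stability we may therefore fix $\kappa>0$ so that $S_*$ satisfies (2.3), with a minimizer $\omega$ within $r/16$ of $\omega_0$.

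Let $D$ be the ball of radius $r/4$ about $z_3$. Then $G=0$ on $D$. Suppose $\rho(\theta,\omega_0)\le r/8$ and the hyperplane $\theta\cdot x=u$ meets $D$. That hyperplane passes within $r/2$ of $z_1$ and $z_2$, and $|\omega_0\cdot x-u_0|\le r/2$ on its intersection with $\mathscr B$. Consequently

$$\mathscr R_\theta G(u)=0,\qquad\mathscr R_\theta(GI)(u)=\kappa.\tag{5.10}$$

Write $z=x-z_3$. Let $\chi(z)$ be smooth, radial, not identically zero and supported in $\|z\|\le r/4$, with $0\le\chi\le\frac12$. Take a unit vector $e\perp\omega$. Put $\lambda=n^{1/(2\beta)}$ and $\eta=c_1\lambda^{-\beta}$, and define

$$f=1+\chi(z)\sin(\lambda\omega\cdot z),\qquad V=(e\cdot z)\chi(z)\cos(\lambda\omega\cdot z),\qquad G^\dagger=G+\eta V/f.$$

Then $f$ is a density, $\frac12\le f\le\frac32$, and $E(G^\dagger-G)^2\le C/n$. Let $S$ and $S^\dagger$ be the two orientation functions.

Under $(f,G)$ we have $g_\theta=\mathscr R_\theta G/\mathscr R_\theta f$. By (5.10), this is the same as under the uniform design when $\rho(\theta,\omega_0)\le r/8$. For $\theta$ bounded away from $\pm\omega$, integration by parts along the hyperplane shows that $\mathscr R_\theta(f-1)$ and all its derivatives decay faster than any power of $\lambda$. So $S=S_*$ near $\pm\omega$, and $S\to S_*$ in every $C^k$. For large $n$ the minimizer of $S$ is $\omega$.

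Under $(f,G^\dagger)$, the function $g_\theta$ is increased by $\eta\mathscr R_\theta V/\mathscr R_\theta f$. The $k$th derivatives of this increment are $O(\eta\lambda^k)$. By (5.9) and interpolation,

$$\|S^\dagger-S\|_{C^2}+\|S^\dagger-S\|_{C^\beta}\le Cc_1.$$

Both pairs thus belong to $\mathscr F_\beta$ when $c_1$ is small and $M$ is large.

It remains to bound $\nabla S^\dagger(\omega)$ from below. Let $\theta_s=\omega\cos s+e\sin s$. On the hyperplane $\theta_s\cdot z=v$, use the coordinate $y$ along $e\cos s-\omega\sin s$. Then

$$\mathscr R_{\theta_s}V=\int(v\sin s+y\cos s)\,\chi\,\cos\{\lambda(v\cos s-y\sin s)\},$$

and $\chi$ is free of $s$ in these coordinates. Let $\chi_0(v)$ and $\chi_2(v)$ be the integrals of $\chi$ and $y^2\chi$ over the hyperplane. At $s=0$ the expression vanishes for every $v$, and its derivative is $\lambda\chi_2(v)\sin\lambda v+O(1)$. Using (5.10), and writing $w$ for $w(v+\omega\cdot z_3)$, we obtain

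$$\frac d{ds}S^\dagger(\theta_s)\Big|_{s=0}=-\frac{2\kappa\eta}{\operatorname{vol}(\mathscr B)}\Big\{\lambda\int\frac{\chi_2(v)\sin\lambda v}{w+\chi_0(v)\sin\lambda v}\,dv+O(1)\Big\}.$$

As $\lambda\to\infty$, the integral converges to its average over the phase. Pairing the phases $\phi$ and $-\phi$ shows that this limit is

$$-\frac1{2\pi}\int\!\!\int_0^{2\pi}\frac{\chi_0\chi_2\sin^2\phi}{w^2-\chi_0^2\sin^2\phi}\,d\phi\,dv<0.$$

By (5.8), the orientations differ by at least $c\eta\lambda\ge cn^{-(\beta-1)/(2\beta)}$.

*Case (U).* Take $f\equiv1$, so that

$$S(\theta)=\int G^2d\mu-\int(R_\theta G)^2d\nu.$$

Let $\omega$ be the first coordinate vector, and choose an integer $J$ with $2^J\asymp N^{1/(2\beta)}$. We construct a bounded $G$ that oscillates on $J+1$ scales but has, up to a constant, the orientation function of a linear regression.

*Step (i): a partition of unity by squares.* Write $\theta^{(1)}=\cos\phi$, and put $h=p+2$ and

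$$q_j=\frac{\sin(2^j\phi)}{2^j\sin\phi}.$$

This is a polynomial in $\theta^{(1)}$ of degree $2^j-1$. We have $q_0=1$ and $q_{j+1}=q_j\cos(2^j\phi)$. At level $j<J$ take the $hd$ polynomials

$$Q=2^j\theta^{(i)}q_j^{h+1}\cos^l(2^j\phi),\qquad2\le i\le p,\quad0\le l<h.$$

Their squares sum to $q_j^{2h}-q_{j+1}^{2h}$. At level $J$ take the single polynomial $Q_*=q_J^h$. Summing over all levels gives

$$\sum_QQ^2\equiv1.\tag{5.11}$$

Each $Q$ of level $j$ is even or odd, has degree at most $2h2^j$, and satisfies

$$|Q(\theta)|\le|q_j|^h\le C\{1+2^j\rho(\theta,\omega)\}^{-h}.\tag{5.12}$$

*Step (ii): realizing the partition.* We construct functions $\gamma_Q$, orthogonal in $L^2(\nu)$ to one another and to $U_1$, and functions $H_Q$ on $\mathscr B$, such that

$$R_\theta H_Q=Q(\theta)\gamma_Q,\qquad\int\gamma_Q^2d\nu=\frac1J,\qquad\int H_Q^2d\mu\le\frac CJ,\qquad\sum_Q|H_Q|\le C.\tag{5.13}$$

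Let $\lambda_j=\lambda_02^j$, where $\lambda_0\ge2h$ is a large fixed integer. Fix $hd$ nonzero smooth functions with disjoint supports in $(1,2)$. Within each level, assign a different one, $\psi$, to each $Q$. For $Q$ of level $j$ put

$$\Lambda(u,v)=\sum_k\psi(k/\lambda_j)U_k(u)U_k(v),$$

where $k$ runs over integers with the parity of $Q$. Define $\Lambda^*$ in the same way, with the extra factor $d_k/\lambda_j^d$. This factor is a polynomial in $k/\lambda_j$ with bounded coefficients.

Petrushev and Xu ([16], Theorem 2.4) prove that, for smooth $\psi$ supported in $[\frac12,2]$ and any $s>0$,

$$\Big|\sum_{k\ge0}\psi(k/\lambda)U_k(\cos\phi)U_k(\cos\phi')\Big|\le\frac{C\lambda(1+\lambda|\phi-\phi'|)^{-s}}{\{(\sin\phi+\lambda^{-1})(\sin\phi'+\lambda^{-1})\}^{p/2}}.$$

Restricting parity amounts to taking half the sum or difference of the values at $u$ and $-u$. With $s$ large, it follows that for $v\in[\frac14,\frac12]$ and $|u|\le1$,

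$$|\Lambda^*(u,v)|\le C\lambda_j\big(1+\lambda_j\big||u|-v\big|\big)^{-4}.\tag{5.14}$$

Darboux's formula ([18], Theorem 8.21.8) states that, uniformly away from the endpoints,

$$U_k(\cos\phi)=c(\sin\phi)^{-p/2}\cos\{(k+p/2)\phi-p\pi/4\}+O(1/k).$$

Thus $U_k(v)^2+U_{k+2}(v)^2\ge c$ for large $k$ and $v\in[\frac14,\frac12]$. For $\lambda_0$ large we deduce that $\int\Lambda(u,v)^2\nu(du)\ge c\lambda_j$.

Divide $[\frac14,\frac12]$ into equal intervals $\mathscr I_0,\dots,\mathscr I_J$. In $\mathscr I_j$ choose $n_j=\lceil\lambda_j/J\rceil$ points $v_i$, at least $c/\lambda_j$ apart. Averaging over signs shows that for some choice of $s_i=\pm1$, the function $\sum s_i\Lambda(\cdot,v_i)$ has squared norm at least $cn_j\lambda_j$. Put

$$\gamma_Q=A\sum_is_i\Lambda(\cdot,v_i),\qquad\gamma_Q^*=A\sum_is_i\Lambda^*(\cdot,v_i),\qquad H_Q(x)=\lambda_j^d\int Q(\theta)\gamma_Q^*(\theta\cdot x)\,d\theta,$$

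where $A>0$ is chosen so that $\int\gamma_Q^2d\nu=1/J$. Then $A\lambda_j\le Ca_j$, with $a_j=\min\{1,(2^j/J)^{1/2}\}$.

Different $\gamma_Q$ involve disjoint sets of degrees, all greater than 1, so they are orthogonal as required. For each degree $k$ occurring in $\gamma_Q$ we have $Q\in\mathscr P_k$. Hence (3.3) and (5.12) give the first and third statements in (5.13).

For the last statement, (5.14) gives

$$|\gamma_Q^*(u)|\le Ca_j\{1+2^j\operatorname{dist}(|u|,\mathscr I_j)\}^{-2}.$$

Now $|\theta\cdot x|$ and $|x^{(1)}|$ differ by at most $\rho(\theta,\omega)$. Also $2^{jd}\int\{1+2^j\rho(\theta,\omega)\}^{2-h}d\theta\le C$, since $h-2>d$. By (5.12), therefore,

$$|H_Q(x)|\le Ca_j\{1+2^j\operatorname{dist}(|x^{(1)}|,\mathscr I_j)\}^{-2}.$$

Over levels with $2^j<J$, the $a_j$ form a geometric series with bounded sum. The other levels contribute at most $C\sum_j\{1+J\operatorname{dist}(|x^{(1)}|,\mathscr I_j)\}^{-2}\le C$. This proves (5.13).

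*Step (iii): the two models.* Put

$$G(x)=U_1(x^{(1)})+\sum_QH_Q(x).$$

By (5.11) and (5.13), $G$ is bounded uniformly in $J$ and $\int(R_\theta G)^2d\nu=\cos^2\phi+1/J$. Thus $S$ is $\sin^2\phi$ plus a bounded constant, and its minimizer is $\omega$.

Let $z(\theta)=2^J\theta^{(2)}q_J$. This polynomial is even, with $|z|\le1$, $z(\omega)=0$ and $\|\nabla z(\omega)\|=2^J$. The product $zQ_*$ has the parity of $Q_*$, has degree at most $2h2^J$, and satisfies (5.12). Step (ii), with the same $\gamma_{Q_*}$, provides a bounded $H'$ such that $R_\theta H'=zQ_*\gamma_{Q_*}$ and $\int H'^2d\mu\le C/J$.

Put $\eta=c_1J2^{-J\beta}$ and $G^\dagger=G+\eta H'$. Then

$$E(G^\dagger-G)^2\le CJ2^{-2J\beta}\le C/n,$$

and

$$S^\dagger-S=\text{const}-J^{-1}Q_*^2(2\eta z+\eta^2z^2).$$

The last term is a polynomial of degree $O(2^J)$, bounded by $3\eta/J$. By Bernstein's inequality and interpolation, its $C^2$ and $C^\beta$ norms are at most $Cc_1$. So both models lie in $\mathscr F_\beta$ when $c_1$ is small and $M$ is large. Finally,

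$$\|\nabla S^\dagger(\omega)\|=2\eta2^J/J\asymp N^{-(\beta-1)/(2\beta)},$$

and (5.8) gives the required separation. $\square$

This example also shows that Theorem 3.2 is sharp for large $M$. All the $Q$ except $Q_*$ vanish at $\omega$, so $g_\omega=U_1+\gamma_{Q_*}$ has squared norm $1/J$ in degrees above $2^J$. A function with Lipschitz constant $O(2^{J/2})$ has squared norm $O(2^{-J})$ in those degrees. Its squared distance from $g_\omega$ is therefore at least $c/J$ for large $J$.
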